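# A splitting method with memory for monotone inclusions of three operators and its sharp steplength bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider solvable inclusions $0\in L(x)+C(x)+B(x)$ in a real Hilbert space, where $L$ is bounded, linear and monotone, $C$ is $c$-inverse strongly monotone and $B$ is maximal monotone. The method of Dong and Yu takes a forward-backward step with a linear kernel $J_k$ and then a descent step. It converges if the kernels are bounded and $J_k-L$ is strongly monotone with a fixed modulus greater than $1/(4c)$. We keep the forward-backward step and let the descent step store $m$ vectors. We prove that $1/4$ can then be replaced by $\sin^2\frac{\pi}{4m+2}$, which tends to zero, provided that for $m\ge2$ consecutive kernels are eventually close. An iteration still evaluates $C$ once and needs no adjoint, and $m=1$ gives the original method. The constant is exact in the following sense. For $L=0$ and a steplength $\alpha$, a stationary linear scheme that stores $m$ vectors, evaluates only the forward-backward map, once per iteration, and converges on all problems exists if and only if $\alpha<c/\sin^2\frac{\pi}{4m+2}$.

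**Keywords** Monotone inclusions · Inverse strongly monotone · Splitting method · Steplength · Memory · Weak convergence

**Mathematics Subject Classification** 47H05 · 65K15 · 30C10

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We look for $x\in\mathcal H$ such that
$$0\in F(x)+B(x),\qquad F:=L+C. \tag{1}$$
Here $L$ is bounded, linear and monotone (possibly zero), $B$ is maximal monotone, and $C$ is $c$-inverse strongly monotone for some $c>0$:
$$\langle x-y,C(x)-C(y)\rangle\ge c\|C(x)-C(y)\|^2\qquad\forall x,y\in\mathcal H.$$
For a bounded linear operator $J$ we write $J^\pm:=(J\pm J^*)/2$. Many methods for (1) begin each iteration with the forward-backward step
$$(J_k+B)(y^k)\ni(J_k-F)(x^k), \tag{2}$$
in which $J_k$ is called the kernel. They differ in how $x^{k+1}$ is formed.

The oldest scheme [1] takes $J_k=\alpha^{-1}I$ and $x^{k+1}=y^k$. For $L=0$ it converges when $\alpha<2c$; see [2].

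A second scheme moves only part of the way from $x^k$ to $y^k$. This extends the range to $\alpha<4c$, as shown by Latafat and Patrinos [3]. The same bound comes out of the composition rules for conically averaged operators [4–6].

A third scheme is due to Dong and Yu [7] and belongs to the family of projection type methods [8]. It sets
$$x^{k+1}=P^S_{\mathcal X_k}\big[x^k-\gamma_kS^{-1}(J_k-L)(x^k-y^k)\big], \tag{3}$$
with an explicit $\gamma_k$, a metric $S$ and a closed convex set $\mathcal X_k$ containing the solutions. It uses neither $L^*$ nor a second evaluation of $C$. Their main result [7, Theorem 4.1] gives weak convergence if, for some $\rho>0$,
$$J_k^+\succeq L^++\frac1{4c}I+\rho I,\qquad \sup_k\|J_k\|<+\infty, \tag{4}$$
and strong convergence if $L$ or $B$ is also uniformly monotone.

A fourth group of schemes admits nonlinear kernels; see Giselsson [9], Bùi and Combettes [10] and the survey [11]. When $C$ is treated by a single forward step, the threshold is again $1/(4c)$. This is so in [9, Assumptions 1 and 2] and in the recent inexact method [12, Theorem 3.5].

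In this article we show that $1/4$ is the first term of a sequence of constants, indexed by the number $m$ of stored vectors. Put
$$\sigma_m:=\sin^2\frac{\pi}{4m+2},\qquad\text{so that}\qquad \frac1{\sigma_1}=4,\quad\frac1{\sigma_2}=6+2\sqrt5,\quad\frac1{\sigma_m}\sim\frac{16m^2}{\pi^2}.$$
We leave (2) unchanged and extend (3) to a descent step on $m$ vectors. Assuming that (1) has a solution, we prove in Theorem 4.1 the conclusions of [7, Theorem 4.1] under the condition
$$J_k^+\succeq L^++\frac{\sigma_m}{c}I+\rho I,\qquad \sup_k\|J_k\|<+\infty. \tag{5}$$
For $m\ge2$ we also need $\|J_{k+1}-J_k\|$ to be eventually small; it need not be summable. Thus every fixed kernel with $J-L$ strongly monotone becomes admissible for some $m$.

In Theorem 6.1 we prove that $\sigma_m$ is the exact threshold, for every $m$, among stationary linear schemes that store $m$ vectors and access the problem only through one evaluation of the forward-backward map per iteration. These results concern the range of admissible kernels. We do not claim that long steps are faster.

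Several of our tools are known. Relaxed projections onto half-spaces are used as in [7–9], and the constant-step variant separates time scales in the spirit of [13]. The lower bound uses transfer functions as in [14], the complex-plane picture of operator classes [15], and a quadrature formula of Clark type [16]. Counting stored vectors is familiar from the theory of frugal splittings [17]. The new ingredients, as far as we know, are the chain of inequalities in Lemma 2.2 and the matching geometric statement in Lemma 2.3.

Sect. 2 contains these lemmas. Sect. 3 states the method and Sect. 4 proves its convergence. Sect. 5 compares it with earlier methods, Sect. 6 proves sharpness, and Sect. 7 concludes.

## 2 Preliminaries

Let $\mathcal{BL}(\mathcal H)$ be the space of bounded linear operators on $\mathcal H$. We write $J\succeq J'$ if $J-J'$ is monotone. For a self-adjoint, strongly monotone $S\in\mathcal{BL}(\mathcal H)$, put $\|x\|_S:=\langle x,Sx\rangle^{1/2}$, and let $P^S_{\mathcal X}$ be the projection onto $\mathcal X$ in this norm.

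**Definition 2.1** An operator $A$ is uniformly monotone if there is an increasing function $\phi:[0,+\infty)\to[0,+\infty)$, vanishing only at $0$, such that $\langle x-x',g-g'\rangle\ge\phi(\|x-x'\|)$ whenever $g\in A(x)$ and $g'\in A(x')$.

We use four standard facts from [2].

- The sum of a maximal monotone operator and an everywhere defined continuous monotone operator is maximal monotone.
- A maximal monotone, strongly monotone operator has an everywhere defined, single-valued inverse.
- The graph of a maximal monotone operator is sequentially closed in the weak × strong topology.
- (Opial) A sequence converges weakly to a point of a nonempty set if its distance to each point of the set converges and all its weak sequential cluster points lie in the set.

Fix an integer $m\ge1$. Put $\omega:=\pi/(4m+2)$ and $\sigma:=\sigma_m=\sin^2\omega$, and define
$$s_j:=\frac{\sin2j\omega}{\cos\omega},\qquad w_j:=s_js_{j+1},\qquad v_j:=1-w_j,\qquad \beta_j:=\frac{\sin\omega\,\cos(2j+1)\omega}{c\,\sin2j\omega}. \tag{6}$$
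The ranges are $0\le j\le m+1$ for $s_j$, $0\le j\le m$ for $w_j$ and $v_j$, and $1\le j\le m$ for $\beta_j$.

**Lemma 2.1** *We have $0=s_0<\dots<s_m=s_{m+1}=1$, $0=w_0<\dots<w_m=1$, $w_{m-1}=1-4\sigma$ and $\beta_j\ge\beta_m=0$. For $1\le j\le m$,*
$$w_{j-1}+w_j=2(1-2\sigma)s_j^2,\qquad w_{j-1}w_j=s_j^2(s_j^2-4\sigma),\qquad \frac{w_j-w_{j-1}}{4cs_j^2}=\beta_j+\frac\sigma c. \tag{7}$$

*Proof* The first assertions follow from $(2m+1)\omega=\pi/2$ and $s_{m-1}=\cos3\omega/\cos\omega=1-4\sigma$. The addition formulae give
$$s_{j-1}+s_{j+1}=2s_j\cos2\omega,\qquad s_{j-1}s_{j+1}=s_j^2-4\sin^2\omega,\qquad \frac{s_{j+1}-s_{j-1}}{4s_j}=\sin\omega\cos\omega\cot2j\omega.$$
The last quantity equals $c\beta_j+\sigma$, and (7) follows. □

The next lemma links the identity to the forward-backward residual through $m$ monotonicity inequalities.

**Lemma 2.2** *Let $J\in\mathcal{BL}(\mathcal H)$ satisfy $D:=J^+-L^+-\frac\sigma cI\succeq\rho I$ and $\|J-L\|\le\kappa$, where $\rho>0$. Put*
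$$T:=(J+B)^{-1}(J-F),\qquad E_j:=I-w_jT,\qquad G_j:=J-L+\beta_jI.$$
*For $p,q\in\mathcal H$ let $h_j:=E_j(p)-E_j(q)$. Then, for $1\le j\le m$,*
$$\langle G_jh_j,h_{j-1}\rangle\ge\frac{v_j}{v_{j-1}}\langle h_{j-1},Dh_{j-1}\rangle+\frac{v_{j-1}-v_j}{v_{j-1}}\langle h_m,Dh_m\rangle\ge\langle h_j,Dh_j\rangle. \tag{8}$$
*Moreover, $E_0,\dots,E_{m-1}$ are bijections of $\mathcal H$, and there is a constant $K$ depending only on $m,c,\rho,\kappa$ such that*
$$\|h_i\|\le K\|h_j\|,\qquad 0\le i\le m,\quad 0\le j\le m-1. \tag{9}$$

*Proof* The operator $J$ is strongly monotone, so $T$ is single-valued and everywhere defined. Put
$$x:=p-q,\quad y:=T(p)-T(q),\quad r:=x-y=h_m,\quad g:=C(p)-C(q),\quad N:=J-L-\tfrac\sigma cI.$$
Note that $N^+=D$. The definition of $T$ gives $(J-L)(p-T(p))-C(p)\in(B+L)(T(p))$, and likewise for $q$. Since $B+L$ is monotone, $\langle(J-L)r,y\rangle\ge\langle g,y\rangle$.

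Let $\nu:=s_j^2>0$. By the inverse strong monotonicity of $C$,
$$\nu\langle g,y\rangle=\langle g,x\rangle-\langle g,x-\nu y\rangle\ge c\|g\|^2-\|g\|\|x-\nu y\|\ge-\frac1{4c}\|x-\nu y\|^2.$$
Hence
$$0\le\langle Nr,y\rangle+\frac1{4c\nu}\Big(4\sigma\nu\langle x-y,y\rangle+\|x-\nu y\|^2\Big).$$
The expression in parentheses is $\|x\|^2-2\nu(1-2\sigma)\langle x,y\rangle+\nu(\nu-4\sigma)\|y\|^2$. By (7), it equals $\langle x-w_jy,x-w_{j-1}y\rangle=\langle h_j,h_{j-1}\rangle$. Multiplying by $\pi_j:=w_j-w_{j-1}=v_{j-1}-v_j>0$ and using (7) again, we obtain
$$0\le\pi_j\langle Nr,y\rangle+\Big(\beta_j+\frac\sigma c\Big)\langle h_j,h_{j-1}\rangle. \tag{10}$$

From $h_i=r+v_iy$ we get $y=(h_{j-1}-r)/v_{j-1}$ and $\pi_jr=v_{j-1}h_j-v_jh_{j-1}$. Therefore
$$\pi_j\langle Nr,y\rangle=\langle Nh_j,h_{j-1}\rangle-\frac{v_j}{v_{j-1}}\langle h_{j-1},Dh_{j-1}\rangle-\frac{\pi_j}{v_{j-1}}\langle r,Dr\rangle.$$
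Since $G_j=N+(\beta_j+\sigma/c)I$, inserting this in (10) proves the first inequality in (8). The second holds because $h\mapsto\langle h,Dh\rangle$ is convex and $h_j=(v_jh_{j-1}+\pi_jr)/v_{j-1}$ is a convex combination.

By (8) and the Cauchy–Schwarz inequality,
$$\|h_j\|\le\frac{\kappa+\beta_j}\rho\|h_{j-1}\|\quad(j\le m),\qquad \|h_{j-1}\|\le\frac{v_{j-1}(\kappa+\beta_j)}{v_j\rho}\|h_j\|\quad(j<m).$$
This gives (9).

Finally, $E_0=I$. Suppose that $E_{j-1}$ is bijective and $j<m$. By (8) and (9), $G_jE_jE_{j-1}^{-1}$ is strongly monotone and Lipschitz continuous on $\mathcal H$, hence bijective. The strongly monotone linear operator $G_j$ is bijective too, and so is $E_j$. □

The last lemma is needed only in Sect. 6. Let $\mathbb D$ be the open unit disc in $\mathbb C$ and $\mathbb T$ its boundary. For real $\xi,\xi'$, let $\Delta[\xi,\xi']$ be the closed disc having the segment between them as a diameter.

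**Lemma 2.3** *Let $f=g/h$, where $g,h$ are real polynomials of degree at most $m$ and $h$ has no zero in $\overline{\mathbb D}$. Let $\Omega\subset\mathbb C$ be a convex set containing $f(\mathbb T)$. Then there are real numbers $\xi_0=f(-1),\xi_1,\dots,\xi_m=f(1)$ such that $\Delta[\xi_{j-1},\xi_j]\subset\Omega$ for $1\le j\le m$.*

*Proof* We may assume $f(-1)\ne f(1)$. The polynomial $\hat h(z):=z^mh(1/z)$ has degree $m$ and all its zeros in $\mathbb D$. Thus $\Theta:=\hat h/h$ is a Blaschke product of degree $m$ with real coefficients. On $\mathbb T$ we have $z\Theta'/\Theta=|\Theta'|>0$. For each $\zeta\in\mathbb T$, the set $Z_\zeta:=\{z\in\mathbb T:\Theta(z)=\zeta\}$ therefore has $m$ points. They are the zeros of $\hat h-\zeta h$, and they are simple.

For a real polynomial $p\neq0$ of degree less than $m$, put $\hat p(z):=z^{m-1}p(1/z)$ and
$$\mathcal I(f,\zeta):=\sum_{z\in Z_\zeta}f(z)\frac{|p(z)|^2}{|h(z)|^2|\Theta'(z)|}.$$
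On $\mathbb T$, the weight multiplying $f(z)$ equals $p\hat p/(h^2\Theta')$. Choose $R>1$ such that $h$ has no zero in $|z|\le R$. The residue theorem gives
$$\mathcal I(f,\zeta)=\frac1{2\pi i}\oint_{|z|=R}\frac{gp\hat p\,dz}{h^2(\hat h-\zeta h)}=\frac1{2\pi i}\oint_{|z|=R}\left(\frac{gp\hat p}{h^2\hat h}+\zeta\frac{gp\hat p}{h\hat h^2}+\zeta^2\frac{gp\hat p}{\hat h^2(\hat h-\zeta h)}\right)dz.$$
The third term has no pole outside $\overline{\mathbb D}$ and is $O(|z|^{-2})$ at infinity, so its integral vanishes. When $g=h$, the same is true of the second term. Consequently
$$\mathcal M_\zeta(p):=\frac{\mathcal I(f,\zeta)}{\mathcal I(1,\zeta)}=c_0(p)+\zeta c_1(p)$$
with real $c_0(p),c_1(p)$ independent of $\zeta$. The denominator is positive because $p$ cannot vanish at $m$ points. Each $\mathcal M_\zeta(p)$ is a convex combination of points of $f(\mathbb T)$. Letting $\zeta$ run through $\mathbb T$, we obtain
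$$\Delta[\mathcal M_1(p),\mathcal M_{-1}(p)]\subset\Omega. \tag{11}$$

The set $Z_1$ is closed under conjugation. Take the values $p(z)$ at its real points, and $\operatorname{Re}p(z),\operatorname{Im}p(z)$ at one point of each conjugate pair. These are linear coordinates on the $m$-dimensional space of real polynomials of degree less than $m$. In these coordinates the numerator and the denominator of $\mathcal M_1$ are diagonal quadratic forms. Hence $\mathcal M_1$ is a Rayleigh quotient whose eigenvalues $\lambda_1^+\le\dots\le\lambda_m^+$ are the numbers $\operatorname{Re}f(z)$, $z\in Z_1$. In the same way, $\mathcal M_{-1}$ has eigenvalues $\lambda_1^-\le\dots\le\lambda_m^-$ given by $\operatorname{Re}f(z)$, $z\in Z_{-1}$.

Fix $i$ and suppose that $\lambda_i^+\le\lambda_i^-$; the other case is symmetric. We have $\mathcal M_1\le\lambda_i^+$ on a subspace of dimension $i$, and $\mathcal M_{-1}\ge\lambda_i^-$ on a subspace of dimension $m-i+1$. These subspaces share some $p\ne0$, so (11) yields $\Delta[\lambda_i^+,\lambda_i^-]\subset\Omega$.

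Form the multigraph whose vertices are the distinct real numbers among the $\lambda_i^\pm$ and whose $m$ edges join $\lambda_i^+$ to $\lambda_i^-$. Loops count twice in the degree. The degree of a vertex $\xi$ is the number of $z\in Z_1\cup Z_{-1}$ with $\operatorname{Re}f(z)=\xi$. Non-real points of $Z_1\cup Z_{-1}$ come in conjugate pairs, and its real points are exactly $1$ and $-1$. Thus $f(-1)$ and $f(1)$ are the only vertices of odd degree. Every component has an even number of such vertices, so these two are joined by a path, which has at most $m$ edges. Repeating its last vertex if necessary completes the proof. □

## 3 Method

Besides $x^k$, the method stores $u_1^k,\dots,u_{m-1}^k$. Throughout we use the conventions
$$u_0^k:=x^k,\qquad u_m^k:=0,\qquad D_k:=J_k^+-L^+-\frac{\sigma_m}cI.$$

**Algorithm 3.1**

**Step 0.** Fix $m\ge1$, $\theta\in(0,2)$ and a self-adjoint, strongly monotone $S\in\mathcal{BL}(\mathcal H)$. Compute the numbers (6). Take any $x^0,u_1^0,\dots,u_{m-1}^0\in\mathcal H$ and let $k:=0$.

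**Step 1** (Forward-backward step). Select $J_k\in\mathcal{BL}(\mathcal H)$ and obtain $y^k$ from (2).

**Step 2** (Descent step). Put $e_0^k:=0$. For $j=1,\dots,m$ compute
$$e_j^k:=x^k-w_jy^k-u_j^k,\qquad d_j^k:=(J_k-L+\beta_jI)e_j^k,\qquad \Lambda_j^k:=\langle e_j^k,D_ke_j^k\rangle-\langle d_j^k,e_{j-1}^k\rangle,$$
$$\gamma_j^k:=\theta\,\frac{\max\{0,\Lambda_j^k\}}{\|d_j^k\|^2_{S^{-1}}}\qquad(\gamma_j^k:=0\text{ if }d_j^k=0), \tag{12}$$
$$\tilde u_{j-1}^k:=u_{j-1}^k-\gamma_j^kS^{-1}d_j^k. \tag{13}$$
Select a closed convex set $\mathcal X_k$ containing all solutions, for example $\mathcal H$, and set
$$u_j^{k+1}:=\tilde u_j^k\quad(0\le j\le m-2),\qquad u_{m-1}^{k+1}:=P^S_{v_{m-1}\mathcal X_k}[\tilde u_{m-1}^k]. \tag{14}$$
Increase $k$ by one and return to Step 1.

If $y^k=x^k$, then $x^k$ solves (1) and one may stop. In the analysis we let the iteration continue.

*Remark 3.1* An iteration uses one step (2) and $m$ applications of $J_k-L$. No adjoint is needed, since $\langle e,D_ke\rangle=\langle e,(J_k-L)e\rangle-\sigma_m\|e\|^2/c$. The descent step uses neither $B$ nor the value $C(x^k)$.

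*Remark 3.2* The vector $u_j^k$ prescribes a value for $x^k-w_jy^k$, and $e_j^k$ is the discrepancy. Step (13) adjusts $u_{j-1}^k$ towards the value that would remove this discrepancy. The last prescription, $u_m^k=0$, asks that $x^k=y^k$.

## 4 Convergence Properties

**Assumption 4.1** (i) The operators $L,C,B$ are as in Sect. 1, and (1) has a solution.

(ii) There are $\rho,\kappa>0$ such that $D_k\succeq\rho I$ and $\|J_k-L\|\le\kappa$ for all $k$; that is, (5) holds.

In this section $K$ denotes a positive constant that may change from line to line and depends only on $m,c,\rho,\kappa,\theta,S$. Let $T_k$ and $E_{j,k}$ be the maps of Lemma 2.2 for $J=J_k$. Fix a solution $x^*$, so that $T_k(x^*)=x^*$. Define
$$p_j^k:=E_{j,k}^{-1}(u_j^k)\quad(1\le j<m),\qquad p_m^k:=x^*.$$
Then $E_{j,k}(p_j^k)=u_j^k$ for $1\le j\le m$. For these $j$, put
$$t_j^k:=E_{j-1,k}(p_j^k),\qquad a_j^k:=u_{j-1}^k-t_j^k.$$
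In particular, $t_m^k=v_{m-1}x^*$ does not depend on $k$. These points appear only in the analysis. The following two lemmas hold for any choice of the numbers $\gamma_j^k$ in (13).

**Lemma 4.1** *Under Assumption 4.1, for $1\le j\le m$,*
$$\langle d_j^k,a_j^k\rangle\ge\Lambda_j^k. \tag{15}$$
*For $1\le j<m$, we also have*
$$\|a_j^k\|\le K(\|e_{j-1}^k\|+\|e_j^k\|), \tag{16}$$
$$\|t_j^{k+1}-t_j^k\|\le K\|u_j^{k+1}-u_j^k\|+K\|J_{k+1}-J_k\|\,(\|e_j^k\|+\|e_m^k\|). \tag{17}$$

*Proof* Apply Lemma 2.2 to the pair $(x^k,p_j^k)$. Then $h_j=e_j^k$ and $h_{j-1}=e_{j-1}^k+a_j^k$. Thus (8) gives (15), and (9) gives (16).

Let $j<m$ and $p:=p_j^k$. For the same pair, $h_m=e_m^k-(p-T_k(p))$, so (9) gives
$$\|p-T_k(p)\|\le\|e_m^k\|+K\|e_j^k\|.$$
Write $y:=T_k(p)$ and $y':=T_{k+1}(p)$. The monotonicity of $B$ and $J_{k+1}^+\succeq\rho I$ imply
$$0\le\langle J_{k+1}(p-y')-J_k(p-y),y'-y\rangle\le-\rho\|y'-y\|^2+\|J_{k+1}-J_k\|\|p-y\|\|y'-y\|.$$
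Hence
$$\|y'-y\|\le K\|J_{k+1}-J_k\|(\|e_j^k\|+\|e_m^k\|).$$
Now $E_{j,k+1}(p)=u_j^k-w_j(y'-y)$ and $E_{j-1,k+1}(p)=t_j^k-w_{j-1}(y'-y)$. Applying (9) with the kernel $J_{k+1}$ to the pair $(p_j^{k+1},p)$, we get
$$\|t_j^{k+1}-t_j^k+w_{j-1}(y'-y)\|\le K\|u_j^{k+1}-u_j^k+w_j(y'-y)\|.$$
The last two estimates prove (17). □

**Lemma 4.2** *Let Assumption 4.1 hold. Suppose that $\sum_k\|e_j^k\|^2<+\infty$ for every $j$, and that $\|u_{m-1}^k-v_{m-1}x^*\|_S$ converges for every solution $x^*$. Then:*

*(i) $\{x^k\}$ and $\{y^k\}$ converge weakly to the same solution of (1);*

*(ii) the convergence is strong if $F+B$ is uniformly monotone, in particular if $L$ or $B$ is;*

*(iii) $\sum_k\|x^k-y^k\|^2<+\infty$ and $\sum_k\operatorname{dist}(0,(F+B)(y^k))^2<+\infty$.*

*Proof* By (2),
$$g^k:=(J_k-L)(x^k-y^k)-C(x^k)+C(y^k)\in(F+B)(y^k).$$
Since $x^k-y^k=e_m^k$ and $\|g^k\|\le(\kappa+1/c)\|e_m^k\|$, assertion (iii) holds.

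Put $z^k:=u_{m-1}^k/v_{m-1}$. Then $v_{m-1}(y^k-z^k)=e_{m-1}^k-e_m^k\to0$. Hence $\{x^k\},\{y^k\},\{z^k\}$ are bounded and have the same weak sequential cluster points. These are solutions, because $g^k\to0$ and $F+B$ is maximal monotone. Opial's lemma, applied to $\{z^k\}$ in the norm $\|\cdot\|_S$, proves (i).

Under uniform monotonicity, $\phi(\|y^k-x^*\|)\le\langle g^k,y^k-x^*\rangle\to0$. This proves (ii). □

**Theorem 4.1** *Let Assumption 4.1 hold. There is $\bar\epsilon>0$, depending only on $m,c,\rho,\kappa,\theta,S$, with the following property. If $m=1$, or if*
$$\limsup_{k\to\infty}\|J_{k+1}-J_k\|<\bar\epsilon,$$
*then the sequences generated by Algorithm 3.1 satisfy (i)–(iii) of Lemma 4.2. In particular, this is so whenever $\|J_{k+1}-J_k\|\to0$.*

*Proof* Put $\delta_j^k:=\max\{0,\Lambda_j^k\}/\|d_j^k\|_{S^{-1}}$, with $\delta_j^k:=0$ if $d_j^k=0$. By (12) and (13), $\|\tilde u_{j-1}^k-u_{j-1}^k\|_S=\theta\delta_j^k$. Expanding the square and using (15), we get
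$$\|\tilde u_{j-1}^k-t_j^k\|_S^2\le\|a_j^k\|_S^2-\theta(2-\theta)(\delta_j^k)^2. \tag{18}$$
Furthermore,
$$\rho\|e_j^k\|^2\le\Lambda_j^k+\langle d_j^k,e_{j-1}^k\rangle\le K\|e_j^k\|(\delta_j^k+\|e_{j-1}^k\|).$$
Since $e_0^k=0$, induction on $j$ gives
$$\|e_j^k\|\le K(\delta_1^k+\dots+\delta_j^k). \tag{19}$$
We shall show that all the sequences $\{\delta_j^k\}_k$ are square summable.

Fix $n\ge k_0\ge0$. For a sequence of numbers or vectors, let $|\cdot|_2$ denote its $\ell^2$ norm over $k_0\le k\le n$. Define
$$Q_j:=|\delta_j^k|_2,\qquad \Sigma_j:=Q_1+\dots+Q_j,\qquad \Gamma:=\sum_{j=1}^m\|a_j^{k_0}\|,\qquad \epsilon:=\sup_{k\ge k_0}\|J_{k+1}-J_k\|,$$
and put $\Sigma_0:=0$ and $R:=\Gamma+\epsilon\Sigma_m$.

First consider $j=m$. The point $t_m^k=v_{m-1}x^*$ lies in $v_{m-1}\mathcal X_k$. The projection inequality and (18) give
$$\|a_m^{k+1}\|_S^2\le\|a_m^k\|_S^2-\theta(2-\theta)(\delta_m^k)^2-\|u_{m-1}^{k+1}-\tilde u_{m-1}^k\|_S^2. \tag{20}$$
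Therefore $\|a_m^k\|_S$ converges, for every choice of $x^*$. Summing (20) yields
$$Q_m\le K\Gamma,\qquad |u_{m-1}^{k+1}-u_{m-1}^k|_2\le K\Gamma. \tag{21}$$
If $m=1$, then (19), (21) and Lemma 4.2 finish the proof.

Next let $1\le j<m$, and put $b_j^k:=\|t_j^{k+1}-t_j^k\|_S$ and $X_j:=Q_{j+1}+R$. If $j\le m-2$, then $\|u_j^{k+1}-u_j^k\|_S=\theta\delta_{j+1}^k$. If $j=m-1$, we use (21) instead. In both cases (17) and (19) imply $|b_j^k|_2\le KX_j$. Also, (16) and (19) imply $|a_j^k|_2\le K\Sigma_j$.

Since $u_{j-1}^{k+1}=\tilde u_{j-1}^k$, the triangle inequality and (18) give
$$\|a_j^{k+1}\|_S^2\le\|a_j^k\|_S^2-\theta(2-\theta)(\delta_j^k)^2+2\|a_j^k\|_Sb_j^k+(b_j^k)^2.$$
Summing and using the Cauchy–Schwarz inequality and $\Gamma\le X_j$, we obtain
$$Q_j^2\le K(X_j^2+\Sigma_jX_j). \tag{22}$$

We claim that
$$\Sigma_j\le K(Q_{j+1}+R),\qquad 0\le j\le m-1. \tag{23}$$
This is trivial for $j=0$. If it holds for $j-1$, then
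$$\Sigma_j=\Sigma_{j-1}+Q_j\le K(Q_j+R)\le K(Q_j+X_j).$$
So (22) becomes $Q_j^2\le K(X_j^2+Q_jX_j)$. Hence $Q_j\le KX_j$, and then $\Sigma_j\le KX_j$. This proves (23).

Combining (23) for $j=m-1$ with (21), we find a constant $K_*$, depending only on $m,c,\rho,\kappa,\theta,S$, such that
$$\Sigma_m\le K_*(\Gamma+\epsilon\Sigma_m).$$
Set $\bar\epsilon:=1/(2K_*)$ and choose $k_0$ so that $\epsilon\le\bar\epsilon$. Then $\Sigma_m\le2K_*\Gamma$ for all $n$. By (19), every $\{e_j^k\}_k$ is square summable, and Lemma 4.2 applies. □

**Corollary 4.1** *Let Assumption 4.1(i) hold and let $\mu>0$. Suppose that $\sup_k\|J_k\|<+\infty$ and $\|J_{k+1}-J_k\|\to0$.*

*(a) If $J_k^+\succeq L^++\mu I$ for all $k$, then Algorithm 3.1 satisfies (i)–(iii) of Lemma 4.2 for every $m\ge\pi/(4\sqrt{\mu c})$.*

*(b) If only $J_k^+\succeq\mu I$ for all $k$, the same holds after $(L,C,c)$ is replaced by $(L^-,C+L^+,\tilde c)$, where $1/\tilde c:=1/c+\|L^+\|$. This replacement leaves (2) unchanged, but the descent step then requires $L^-$.*

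*Proof* For (a), note that $\sigma_m<\pi^2/(16m^2)\le\mu c$, so (5) holds with $\rho=\mu-\sigma_m/c$.

For (b), we may assume $L^+\ne0$. Let $g_1:=C(p)-C(q)$ and $g_2:=L^+(p-q)$. By the Cauchy–Schwarz inequality,
$$\tilde c\|g_1+g_2\|^2\le c\|g_1\|^2+\|g_2\|^2/\|L^+\|\le\langle g_1+g_2,p-q\rangle.$$
Thus $C+L^+$ is $\tilde c$-inverse strongly monotone. Since $(L^-)^+=0$, part (a) applies. □

The same threshold is reached with constant coefficients. This version is the one needed in Sect. 6.

**Theorem 4.2** *Let Assumption 4.1 hold with $J_k\equiv J$, and take $S=I$ and $\mathcal X_k\equiv\mathcal H$. There is $\eta_0>0$, depending only on $m,c,\rho,\kappa$, such that for $0<\eta\le\eta_0$ Algorithm 3.1, with (12) replaced by $\gamma_j^k:=\eta^j$, satisfies (i)–(iii) of Lemma 4.2.*

*Proof* Here $K$ depends only on $m,c,\rho,\kappa$. Let $\bar\kappa:=\kappa+\max_j\beta_j$, so that $\|d_j^k\|\le\bar\kappa\|e_j^k\|$. Assume $\eta\le\min\{1,\rho/(2\bar\kappa^2)\}$. By (15) and Young's inequality,
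$$\begin{aligned}\|u_{j-1}^{k+1}-t_j^k\|^2&\le\|a_j^k\|^2-2\eta^j\big(\rho\|e_j^k\|^2-\bar\kappa\|e_j^k\|\|e_{j-1}^k\|\big)+\eta^{2j}\bar\kappa^2\|e_j^k\|^2\\&\le\|a_j^k\|^2-\eta^j\big(\rho\|e_j^k\|^2-K\|e_{j-1}^k\|^2\big).\end{aligned}$$
For $j=m$ we have $t_m^{k+1}=t_m^k$. For $j<m$, (16) and (17) give
$$\|u_{j-1}^{k+1}-t_j^k\|\le K(\|e_{j-1}^k\|+\|e_j^k\|),\qquad \|t_j^{k+1}-t_j^k\|\le K\eta^{j+1}\|e_{j+1}^k\|.$$
Hence, for all $1\le j\le m$,
$$\|a_j^{k+1}\|^2\le\|a_j^k\|^2-\eta^j\Big(\rho\|e_j^k\|^2-K\|e_{j-1}^k\|^2-K\eta\sum_{i=1}^m\|e_i^k\|^2\Big). \tag{24}$$

Put $Y_j:=\sum_{k=0}^n\|e_j^k\|^2$, $Y:=\sum_jY_j$ and $\Gamma:=\sum_j\|a_j^0\|$. Summing (24) gives
$$Y_j\le K(Y_{j-1}+\eta Y+\eta^{-m}\Gamma^2).$$
Since $Y_0=0$, induction yields $Y\le K_*(\eta Y+\eta^{-m}\Gamma^2)$, with $K_*$ depending only on $m,c,\rho,\kappa$. If also $\eta\le1/(2K_*)$, then $Y$ is bounded independently of $n$.

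Now (24) with $j=m$ shows that $\|a_m^k\|^2$ increases by at most summable amounts. It therefore converges, for every solution $x^*$. Lemma 4.2 completes the proof. □

## 5 Relations to other methods

### 5.1 Case 1

Let $m=1$. Then $\sigma_1=1/4$, $\beta_1=0$, $v_0=1$ and $e_1^k=x^k-y^k$. The descent step is (3) with
$$\gamma_k=\theta\,\frac{\langle x^k-y^k,D_k(x^k-y^k)\rangle}{\|(J_k-L)(x^k-y^k)\|_{S^{-1}}^2}.$$
This is [7, Algorithm 3.1], and Theorem 4.1 contains [7, Theorem 4.1]. The frameworks [9–12] are more general in other respects; for instance, their kernels may be nonlinear.

### 5.2 Case 2

Let $L=0$ and $J_k\equiv\alpha^{-1}I$. Condition (5) reads $\alpha<c/\sigma_m$.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $1/\sigma_m$ | $4$ | $10.47\ldots$ | $20.19\ldots$ | $33.16\ldots$ |

The first entry is the bound of [3–7, 9].

Existing results give slightly more than $4c$ if several evaluations of $T$ per iteration are allowed. For $\tau:=\alpha/c>4$, the map $I-T$ is $\tau$-Lipschitz continuous and cohypomonotone with constant $\tau/4-1$. The method of [18] requires the product of these constants to be less than one, that is, $\tau<2+2\sqrt2\approx4.83$. Algorithm 3.1 exceeds this already for $m=2$.

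### 5.3 Case 3

In the primal-dual setting of [3] and [7, Sect. 5.4], $L$ is skew. The kernel has the form
$$J=\begin{pmatrix}\tau_1^{-1}I&0\\-\lambda E&\tau_2^{-1}I\end{pmatrix},\qquad \tau_1,\tau_2>0,$$
where $E$ is the linear operator in the objective. Condition (4) requires the modulus of strong monotonicity of $J$ to exceed $1/(4c)$. By Corollary 4.1(a), a positive modulus is enough once $m$ is large. This means $\tau_1\tau_2\lambda^2\|E\|^2<4$, a condition independent of the smooth term.

### 5.4 Case 4

The Douglas–Rachford method [1], its inexact versions [19] and projective splitting [20] allow an arbitrary steplength in the resolvent of $B$. They do so by using the resolvent of $F$, or by using values of $F$ separately from the step (2). Such methods have more information than our descent step, and the lower bound below does not apply to them.

## 6 Sharpness of the steplength bound

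In this section $L=0$ and $T:=(I+\alpha B)^{-1}(I-\alpha C)$, where $\alpha>0$.

**Definition 6.1** A stationary scheme with $m$ vectors is an iteration
$$x^k=\sum_{i=1}^m\ell_iz_i^k,\qquad y^k=T(x^k),\qquad z_i^{k+1}=\sum_{j=1}^mA_{ij}z_j^k+q_iy^k\quad(1\le i\le m). \tag{25}$$
The coefficients $A\in\mathbb R^{m\times m}$ and $q,\ell\in\mathbb R^m$ may depend on $\alpha$ and $c$, but not on $B$, $C$ or $k$.

This class includes the relaxed, inertial and linear multistep iterations of $T$ with constant coefficients whose state fits in $m$ vectors.

**Theorem 6.1** *For $\alpha,c>0$ and $m\ge1$, the following are equivalent.*

*(a) Some stationary scheme with $m$ vectors has the following property: $\{x^k\}$ converges weakly to a zero of $B+C$ in every real Hilbert space, from every initial state, for all maximal monotone $B$ and $c$-inverse strongly monotone $C$ such that $B+C$ has a zero.*

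*(b) Some stationary scheme with $m$ vectors has this property for affine $B$ and $C$ on $\mathbb R^2$ and the initial state zero.*

*(c) $\alpha<c\big/\sin^2\dfrac{\pi}{4m+2}$.*

We first describe what (b) implies for the rational function
$$W(z):=z\,\ell^{\top}(I-zA)^{-1}q.$$
It is a quotient of real polynomials of degree at most $m$, and $W(0)=0$.

**Lemma 6.1** *Let $\tau:=\alpha/c\ge2$, and let a scheme have the property in (b). Then $W$ has no pole in $\overline{\mathbb D}$, $W(1)=1$, and $W(\mathbb D)$ lies in the interior of the filled ellipse*
$$\mathcal E_\tau:=\{w\in\mathbb C:\ |w|-(1-2/\tau)\operatorname{Re}w\le2/\tau\}.$$

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Suppose that $b,\chi\in\mathbb C$ satisfy $\operatorname{Re}b\ge0$ and $|\chi|^2\le\tau\operatorname{Re}\chi$. Define
$$\alpha B(x):=bx,\qquad \alpha C(x):=\chi x-(1+b).$$
Then $B$ is maximal monotone, $C$ is $c$-inverse strongly monotone, and $T(x)=tx+1$ with $t=(1-\chi)/(1+b)$. A solution exists if $t\ne1$.

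The value $t=0$ is obtained from $\chi=1$, $b=0$. Every $t=\varrho e^{i\varphi}$ with
$$0<\varrho\le\frac\tau2-\Big(\frac\tau2-1\Big)\cos\varphi \tag{26}$$
is obtained from $\chi:=\frac\tau2(1-e^{i\varphi})$ and $b:=(1-\chi)/t-1$. Indeed, $|\chi|^2=\tau\operatorname{Re}\chi$, and $\operatorname{Re}b\ge0$ is exactly the upper bound in (26).

For each of these $t\neq1$, the sequences $\{x^k\}$ and $\{y^k\}$ converge. Hence $X(z):=\sum_kx^kz^k$ and $Y(z):=\sum_ky^kz^k$ are holomorphic in $\mathbb D$. Since the initial state is zero, (25) gives, near $z=0$,
$$X=WY,\qquad Y=tX+\frac1{1-z}.$$
For $t=0$ we get $W=(1-z)X$ and $x^k\to1$. So $W$ is holomorphic in $\mathbb D$, and $W(z)\to1$ as $z\uparrow1$ by Abel's theorem. For the other values of $t$ we get $(1-z)(1-tW)Y=1$ throughout $\mathbb D$. Thus $tW(z)\ne1$ in $\mathbb D$.

If $w\notin\mathcal E_\tau$, then $w\ne0$, $w\ne1$, and $t=1/w$ satisfies (26). Hence $W(\mathbb D)\subset\mathcal E_\tau$. Being bounded on $\mathbb D$, the rational function $W$ has no pole in $\overline{\mathbb D}$, and $W(1)=1$. It is not constant, so $W(\mathbb D)$ is open. □

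*Proof of Theorem 6.1* Assume (c). Theorem 4.2 applies with $J=\alpha^{-1}I$, $\kappa=1/\alpha$ and $\rho=1/\alpha-\sigma_m/c$. Its iteration has the form (25) with state $(u_0^k,\dots,u_{m-1}^k)$, and its coefficients can be chosen to depend only on $m,\alpha,c$. Thus (a) holds. Clearly (a) implies (b).

Assume (b), and suppose that $\alpha\ge c/\sigma$, where $\sigma=\sigma_m$. Every $\alpha\sigma$-inverse strongly monotone operator is then $c$-inverse strongly monotone. We may therefore increase $c$ to $\alpha\sigma$ and assume $\tau=1/\sigma\ge4$. Put
$$\psi(w):=|w|-(1-2\sigma)\operatorname{Re}w-2\sigma,\qquad \mathcal E:=\mathcal E_\tau=\{\psi\le0\}.$$
The interior of $\mathcal E$ is $\{\psi<0\}$. We first show that
$$\Delta[\xi,1]\subset\mathcal E\quad\text{for some }\xi<1-4\sigma. \tag{27}$$

Let $m=1$. By Lemma 6.1, $W$ is a real Möbius map with no pole in $[-1,1]$ and with $W(0)=0<W(1)$. Hence $W(-1)<0=1-4\sigma$. Lemma 2.3 with $f=W$ and $\Omega=\mathcal E$ gives (27).

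Let $m\ge2$. Put $f(z):=W((1+z)/2)$ and $\Omega:=\{\psi<0\}\cup\{1\}$. The set $\Omega$ is convex, and it contains $f(\mathbb T)$ by Lemma 6.1. Lemma 2.3 provides $\xi_0=0,\xi_1,\dots,\xi_m=1$ with $\Delta[\xi_{j-1},\xi_j]\subset\Omega$. By (7),
$$|w|^2-(w_{j-1}+w_j)\operatorname{Re}w+w_{j-1}w_j=(|w|-s_j^2)^2+2s_j^2\psi(w).$$
The left-hand side vanishes on the circle bounding $\Delta[w_{j-1},w_j]$. For $1\le j<m$ we have $0\le w_{j-1}<s_j^2<w_j<1$. This circle therefore contains a point with $|w|=s_j^2<1$, and $\psi=0$ at that point. Consequently
$$\Delta[w_{j-1},w_j]\not\subset\Omega,\qquad 1\le j<m.$$
It follows that, for such $j$, the inequality $\xi_{j-1}\le w_{j-1}$ forces $\xi_j<w_j$. Starting from $\xi_0=w_0$, we obtain $\xi_{m-1}<w_{m-1}=1-4\sigma$. This proves (27).

The disc in (27) has radius $R>2\sigma$. Along its boundary,
$$\psi(1-R+Re^{i\varphi})=\tfrac12R(R-2\sigma)\varphi^2+O(\varphi^4),$$
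which is positive for small $\varphi\ne0$. This contradicts (27), so (c) holds. □

*Remark 6.1* For $\alpha>4c$, no rule for $\gamma_k\ge0$ can rescue the one-vector step $x^{k+1}=x^k-\gamma_k(x^k-y^k)$. Take equality in (26) and $1/(\tau/2-1)<\cos\varphi<1$. Then $\operatorname{Re}t>1$, and the error is multiplied at each iteration by $1+\gamma_k(t-1)$, which has modulus at least one.

*Remark 6.2* Very long steps have a cost. The interior of $\mathcal E_\tau$ lies in the half-strip $\operatorname{Re}w<1$, $|\operatorname{Im}w|<h$, where $h:=(\tau-1)^{-1/2}$. Under the assumptions of Lemma 6.1, the function $\sinh\frac{\pi(1-W)}{2h}$ therefore has positive real part in $\mathbb D$. Harnack's inequality along $[0,1)$ gives
$$W'(1)\ge\frac h\pi\sinh\frac\pi{2h}.$$
For $T(x)=(1-\varepsilon)x+1$ with small $\varepsilon>0$, the function $Y$ has a pole at $1+\varepsilon/W'(1)+o(\varepsilon)$. Slow modes are thus damped less by a factor exponential in $\sqrt{\alpha/c}$, whatever the value of $m$.

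## 7 Conclusions

We have extended the method of Dong and Yu to a descent step with $m$ stored vectors. For bounded kernels, which must eventually vary slowly when $m\ge2$, the constant $1/4$ in their convergence theorem is replaced by $\sin^2\frac\pi{4m+2}$. Each iteration still takes one forward-backward step and needs no adjoint. For stationary linear schemes built on the forward-backward map, this constant is exact for every $m$.

Two questions remain. Our lower bound assumes constant coefficients, so for $m\ge2$ it does not exclude a larger range under adaptive or time-dependent rules, including (12). We also do not know whether the slow variation of the kernels can be dropped when $m\ge2$.
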